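\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fb}{\overline{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{The DFR property for the sojourn time and the number of customers in a GI/GI/1 queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, in a stable FIFO GI/GI/1 queue whose service times have decreasing failure rate (DFR), the stationary sojourn time is DFR, whatever the interarrival distribution. This holds although the sojourn time is a sum of two independent terms and the DFR class is not closed under convolution. The same result is obtained for log-convex densities and, when the service times have a finite second moment, for increasing mean residual life. It follows that, with DFR service times, the stationary number of waiting customers is discrete DFR for every renewal input. The number $L$ of customers in the system is discrete DFR if and only if $P(L\geq 2)\geq\rho^2$, where $\rho$ is the load, and this is the case if the interarrival times are harmonic new worse than used in expectation. We also show that decreasing failure rate average is not always inherited, and that with two or more servers DFR service times need not give even a DFR waiting time.
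\end{abstract}

\section{Introduction}

A duration has decreasing failure rate (DFR) if, the longer it has lasted, the less likely it is to end in the next instant. In queuing theory such a property gives exact information about distributions which can seldom be computed. The DFR class is closed under mixtures, but not under sums: two independent exponential variables add up to a variable with strictly increasing failure rate. Since delays in a queue are built by adding service times, this is the main obstacle to proving that they are DFR.

Our purpose is to show that, in a stable first in, first out (FIFO) GI/GI/1 queue, the total time that a customer spends in the system inherits the DFR property from the service times. The classical results in this direction concern the stationary waiting time $W$, which excludes the customer's own service. They rest on the representation of $W$ as a geometric sum of ladder heights. Szekli \cite{sz} used it to prove that DFR service times make the distribution function of $W$ concave. Shanthikumar \cite{sh} proved that geometric sums preserve the DFR property, and concluded that $W$ is DFR. A short proof of this closure theorem was given by Yu \cite{yu}, by adapting an argument of de Bruijn and Erd\H{o}s \cite{be} which gives the corresponding fact for log-convex densities (see also Hansen and Frenk \cite{hf}). For a geometric sum plus an independent term, Willmot and Cai \cite{wc} gave conditions for the weaker new worse than used property.

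Bad\'{\i}a and Sang\"uesa \cite{bs08,bs12} showed that renewal processes, and more general counting processes, preserve the DFR property when they are stopped at an independent time. Combining this with Shanthikumar's theorem, they proved that the number $L^*$ of waiting customers is discrete DFR if the service times are DFR and the interarrival times are new worse than used in expectation \cite[Corollary 4.2]{bs12}. They studied the log-convexity of $L^*$ in \cite{bs17}. The number $L$ of customers in the system depends instead on the sojourn time $T=W+B$, where $B$ is an independent service time. In \cite[Remark 4.2]{bs12} it is stated that the above conditions do not imply the DFR property for $L$, on the grounds that convolution may destroy this property for $W+B$. No counterexample is given there, and we will see that none exists.

The main result is Theorem \ref{main}. For every interarrival distribution, $T$ is DFR if $B$ is DFR, and $T$ has a log-convex density if $B$ has one. If $E[B^2]<\infty$, increasing mean residual life is inherited as well. Each of these properties passes from $T$ to $W$ by a mixture, so the theorem contains Shanthikumar's result for the GI/GI/1 queue. We have not found the mean residual life statement in the literature even for $W$, or for geometric sums (Corollary \ref{imrl}).

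The proof is based on a description of how convolution can destroy the DFR property (Theorem \ref{sum}). For two independent integer-valued DFR variables, the failure rate of the sum can increase only at points where it is smaller than both of their failure rates. Lindley's equation then shows that the sojourn time has no such points.

Section 2 contains the definitions. Sums are studied in Section 3 and the sojourn time in Section 4. In Section 5 we remove the condition on the arrivals from the result of \cite{bs12} on $L^*$, and determine when $L$ is discrete DFR under DFR service times. Section 6 gives two counterexamples which mark the limits of the main result.

\section{Preliminaries}

Monotonicity is understood in the weak sense. A function or sequence is \emph{log-convex} if it is positive and its logarithm is convex. For a nonnegative random variable $X$ and $x>0$ we write
\[
G_1^X(x)=\Fb_X(x)=P(X>x),\qquad G_2^X(x)=E[(X-x)^+].
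\]
If the law of $X$ is absolutely continuous on $(0,\infty)$, its density there is denoted by $G_0^X$. An atom at the origin is always allowed.

\begin{defn}
For $j=0,1,2$ we write $X\in\C_j$ if $G_j^X$ is finite and log-convex on $(0,\infty)$ (for $j=0$, if some version of it is). Thus $\C_0$ is the class of variables with \emph{log-convex density}, $\C_1$ is the \emph{DFR} class, and $\C_2$ is the class of variables with finite mean and \emph{increasing mean residual life} (IMRL).
\end{defn}

\begin{rem}\label{mix}
By H\"older's inequality, finite-valued sums and integrals of log-convex functions or sequences are log-convex. In particular $\C_0\subset\C_1$, and the members of $\C_1$ with finite mean belong to $\C_2$. A finite pointwise limit of log-convex functions on $(0,\infty)$ is log-convex or identically zero.
\end{rem}

Some weaker properties will also appear (see \cite{mo} for background).

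\begin{defn}
A nonnegative random variable $X$ is said to be:
\begin{enumerate}
\item \emph{decreasing failure rate average} (DFRA) if $\Fb_X(x)^{1/x}$ is increasing in $x>0$;
\item \emph{new worse than used} (NWU) if $\Fb_X(x+y)\geq\Fb_X(x)\Fb_X(y)$ for $x,y\geq0$;
\item \emph{new worse than used in expectation} (NWUE) if $0<E[X]<\infty$ and $E[(X-x)^+]\geq E[X]\Fb_X(x)$ for $x\geq0$;
\item \emph{harmonic new worse than used in expectation} (HNWUE) if $0<E[X]<\infty$ and $E[(X-x)^+]\geq E[X]e^{-x/E[X]}$ for $x\geq0$.
\end{enumerate}
\end{defn}

For variables with finite positive mean, DFR implies the first of these properties, and each implies the next. The last one says that $X$ is larger in the convex order than the exponential variable with the same mean.

Most of the work will be done with variables taking values in $\mathbb{N}_0=\{0,1,\dots\}$. For such a variable and $n\in\mathbb{Z}$, put
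\[
g_0^X(n)=P(X=n+1),\qquad g_1^X(n)=P(X>n),\qquad g_2^X(n)=E[(X-n)^+].
\]

\begin{defn}
We write $X\in\D_j$ if the sequence $(g_j^X(n))_{n\geq0}$ is finite and log-convex. We say that $X$ is \emph{discrete DFR} (d-DFR) if
\begin{equation}
P(X\geq n+1)^2\leq P(X\geq n)P(X\geq n+2),\quad n=0,1,\dots. \label{ddfr}
\end{equation}
\end{defn}

A member of $\D_1$ satisfies (\ref{ddfr}) for $n\geq1$, but not necessarily for $n=0$. When $j$ is fixed we drop it from the notation and put
\[
q_X(n)=\frac{g^X(n+1)}{g^X(n)}.
\]
If $X\in\D_j$, then $q_X$ is increasing on $\mathbb{N}_0$, and $q_X<1$ because $g^X(n)\to0$. For $j=1$, $1-q_X(n)$ is the failure rate of $X$ at $n+1$. We will use the commuting operators
\[
\Delta_ag(n)=g(n+1)-ag(n),\qquad \Delta=\Delta_1.
\]
Note that $g_{j-1}^X=-\Delta g_j^X$ for $j=1,2$. Also, the inequality between the arithmetic and geometric means gives
\begin{equation}
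\Delta_c^2g^X(n)\geq0,\qquad X\in\D_j,\quad n\geq0,\quad c>0. \label{amgm}
\end{equation}

Finally, we describe the queue. The interarrival times $(A_n)_{n\geq1}$ and the service times $(B_n)_{n\geq1}$ are independent sequences of i.i.d.\ nonnegative random variables, with generic members $A$ and $B$. The queue is \emph{stable} if $0<E[B]<E[A]<\infty$, and then we put $\lambda=1/E[A]$ and $\rho=\lambda E[B]$. The stationary waiting and sojourn times under the FIFO discipline can be represented as
\[
W=\sup_{k\geq0}U_k,\qquad T=W+B,\qquad\hbox{where } U_k=\sum_{i=1}^k(B_i-A_i)
\]
and $B$ is independent of $W$. They satisfy Lindley's equation
\begin{equation}
W=_{ST}(T-A)^+, \label{lindley}
\end{equation}
with $A$ independent of $T$, where $=_{ST}$ denotes equality in distribution. The supremum of a random walk with negative drift has a finite mean if the positive part of its step has a finite second moment. In particular, $E[W]<\infty$ if $E[B^2]<\infty$. These facts can be found in \cite[Ch.\ VIII and X]{as}.

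\section{The failure rate of a sum of two independent variables}

In this section $j\in\{0,1,2\}$ is fixed. All random variables take values in $\mathbb{N}_0$, and they have finite means if $j=2$. The first lemma plays, for an arbitrary sum, the role that the identities in \cite{be,yu} play for geometric sums.

\begin{lemma}\label{basic}
Let $X$ and $Y$ be independent, with $g^X$ and $g^Y$ positive on $\mathbb{N}_0$, and let $n\geq0$. Assume that $q_X$ and $q_Y$ are increasing on $\{0,\dots,n\}$. Put $a=q_X(n)$, $b=q_Y(n)$, $u=\Delta_ag^X$ and $v=\Delta_bg^Y$. Then
\begin{equation}
\Delta_a\Delta_bg^{X+Y}(n)\geq P(Y=0)\,u(n+1)+P(X=0)\,v(n+1). \label{key}
\end{equation}
\end{lemma}

{\bf Proof:} For sequences $\xi,\eta$ on $\mathbb{N}_0$ define
\[
(\xi\star\eta)(m)=\sum_{k=0}^{m-1}\xi(k)\eta(m-1-k),\quad m\geq0.
\]
On $\mathbb{N}_0$ we have
\begin{equation}
g^{X+Y}=\alpha g^X+\beta g^Y+\xi\star\eta, \label{conv}
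\end{equation}
with the following choices:
\[
\begin{array}{c|cccc}
j&\alpha&\beta&\xi&\eta\\ \hline
0&P(Y=0)&P(X=0)&g^X&g^Y\\
1&P(Y=0)&1&g^X&-\Delta g^Y\\
2&1&1&-\Delta g^X&-\Delta g^Y
\end{array}
\]
For $j=0,1$ this follows by conditioning on $Y$. For $j=2$ we take expectations in
\[
(X+Y-m)^+=(X-m)^++(Y-m)^++\sum_{k=0}^{m-1}1_{\{X>k\}}1_{\{Y>m-1-k\}}.
\]
Separating the term $k=0$ gives $\Delta_a(\xi\star\eta)=\xi(0)\eta+(\Delta_a\xi)\star\eta$. We apply this rule once to each factor in (\ref{conv}). Since $u(n)=v(n)=0$, we obtain
\begin{align}
\Delta_a\Delta_bg^{X+Y}(n)={}&\big[\alpha u(n+1)+\eta(0)\Delta_a\xi(n)\big]+\big[\beta v(n+1)+\xi(0)\Delta_b\eta(n)\big]\nonumber\\
&+(\Delta_a\xi\star\Delta_b\eta)(n). \label{three}
\end{align}
If $\xi=g^X$, then $\Delta_a\xi(n)=0$. If $j=2$, then $\Delta_a\xi(n)=-u(n+1)$ and $\eta(0)=P(Y>0)$. So the first bracket always equals $P(Y=0)u(n+1)$. Similarly, $\Delta_b\eta(n)=0$ if $j=0$, whereas $\Delta_b\eta(n)=-v(n+1)$ and $\xi(0)=P(X>0)$ if $j=1,2$. So the second bracket equals $P(X=0)v(n+1)$.

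For $0\leq k\leq n$ we have
\[
-u(k)=g^X(k)\,(a-q_X(k))\geq0.
\]
If $j=1,2$, both factors are decreasing in $k$, so that $-\Delta u(k)\leq0$ for $0\leq k<n$. The same holds for $v$. Hence, in all three cases, $\Delta_a\xi$ and $\Delta_b\eta$ are nonpositive on $\{0,\dots,n-1\}$, and the last term in (\ref{three}) is nonnegative. $\quad\Box$

\medskip
Geometric sums are covered at once. The cases $j=0$ and $j=1$ of the next result go back to \cite{be} and \cite{sh}, respectively.

\begin{prop}\label{geom}
Let $H_1,H_2,\dots$ be independent copies of $H\in\D_j$, and let $K$ be independent of them, with $P(K\geq k)=\sigma^k$, $k\geq0$, for some $0<\sigma<1$. Then $Y=H_1+\dots+H_K$ belongs to $\D_j$.
\end{prop}

{\bf Proof:} Take $H$ independent of $Y$. On $\mathbb{N}_0$ we have $g^Y=\sigma g^{H+Y}$ and $g^Y\geq\sigma(1-\sigma)g^H>0$. Suppose that $q_Y$ is increasing on $\{0,\dots,n\}$, which is trivially true for $n=0$. Apply Lemma \ref{basic} with $X=H$. The left-hand side of (\ref{key}) equals $\sigma^{-1}\Delta_av(n)=\sigma^{-1}v(n+1)$, and $u(n+1)\geq0$ because $H\in\D_j$. Therefore
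\[
\big(\sigma^{-1}-P(H=0)\big)\,v(n+1)\geq0.
\]
This means that $q_Y(n+1)\geq q_Y(n)$, and the result follows by induction. $\quad\Box$

\medskip
Lemma \ref{basic} is not enough when the failure rate of the sum exceeds those of both terms. For that case we will replace the tail of each term by a geometric one.

\begin{lemma}\label{tail}
Let $X\in\D_j$, $n\geq0$ and $0<c\leq q_X(n)$. There exist $X'\in\D_j$ with $q_{X'}(n)=c$, and $\theta>0$, such that $r=g^X-\theta g^{X'}$ satisfies $\Delta_c^2r\geq0$ on all of $\mathbb{Z}$.
\end{lemma}

{\bf Proof:} Write $g=g^X$ and note that $c<1$. Let $m\leq n$ be the least nonnegative integer with $q_X(m)\geq c$, and define
\[
\tilde g(k)=g(k)\quad(k\leq m),\qquad \tilde g(k)=g(m)c^{k-m}\quad(k\geq m).
\]
For $k\geq0$ we have $\tilde g(k+1)/\tilde g(k)=\min\{q_X(k),c\}$. Thus $\tilde g$ is log-convex on $\mathbb{N}_0$, and its ratio at $n$ is $c$. The sequence $\Delta_c(g-\tilde g)$ vanishes for $k<m$, equals $\Delta_cg$ for $k\geq m$, and is nonnegative at $m$. By (\ref{amgm}), $\Delta_c^2(g-\tilde g)\geq0$ on $\mathbb{Z}$.

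It is therefore enough to write $\tilde g=\theta g^{X'}$. For $j=0$ we take $\theta=\sum_k\tilde g(k)$. For $j=1$, $\tilde g$ is itself a survival function. For $j=2$, the sequence $-\Delta\tilde g$ equals $1$ on the negative integers and decreases to $0$ on $\mathbb{N}_0$. If $-\Delta\tilde g(0)\leq1$, it is the survival function of a variable $X'$, and $\tilde g=g^{X'}$. This condition holds if $m\geq1$, and also if $m=0$ and $(1-c)g(0)\leq1$.

In the remaining case, $j=2$ and $d:=g(0)-(1-c)^{-1}>0$. Here we take $\theta=1$ and $P(X'>k)=c^k$, $k\geq0$. Then $g^{X'}(k)=c^k/(1-c)$ for $k\geq0$, and $r(k)=d$ for $k\leq0$. So $\Delta_cr$ equals $(1-c)d$ on the negative integers and $\Delta_cg$ on $\mathbb{N}_0$. Moreover,
\[
\Delta_cg(0)=(1-c)g(0)-P(X>0)\geq(1-c)d.
\]
This gives $\Delta_c^2r(k)\geq0$ for $k<0$, and (\ref{amgm}) gives it for $k\geq0$. $\quad\Box$

\medskip
We can now prove the main result of this section.

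\begin{theorem}\label{sum}
Let $X,Y\in\D_j$ be independent and let $Z=X+Y$. Let $n\geq0$ be such that $g^Z(n)>0$, and put $M=\max\{q_X(n),q_Y(n)\}$.
\begin{description}
\item{a) } If $q_Z(n)\leq M$, then $q_Z(n+1)\geq q_Z(n)$.
\item{b) } If $q_Z(n)>M$, then $q_Z(n+1)>M$.
\end{description}
\end{theorem}

{\bf Proof:} By (\ref{conv}), $g^Z(k)>0$ for all $k\geq1$, so $z=q_Z(n)$ and $z'=q_Z(n+1)$ are well defined and positive. Put $a=q_X(n)$ and $b=q_Y(n)$. By symmetry we may assume $b\leq a=M$. The right-hand side of (\ref{key}) is nonnegative, because $X,Y\in\D_j$. Dividing by $g^Z(n)$ we get $zz'-(a+b)z+ab\geq0$, that is,
\[
z'\geq a+b\Big(1-\frac az\Big)=z+\frac{(a-z)(z-b)}{z}.
\]
The first expression proves b). The second proves a) when $b\leq z\leq a$.

Suppose now that $z<b$. Apply Lemma \ref{tail} to $X$ and to $Y$ with $c=z$, obtaining $g^X=\theta g^{X'}+r$ and $g^Y=\theta'g^{Y'}+r'$. Take $X'$, $Y'$ and $Y$ independent. Since $g^{X+Y}(k)=E[g^X(k-Y)]$, and likewise for any independent pair,
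\[
g^Z(k)=\theta\theta'g^{X'+Y'}(k)+\theta E[r'(k-X')]+E[r(k-Y)].
\]
Apply $\Delta_z^2$ at $k=n$. The first term gives a nonnegative result by Lemma \ref{basic}, because $X',Y'\in\D_j$ and $q_{X'}(n)=q_{Y'}(n)=z$. The other two do so by Lemma \ref{tail}. Hence
\[
0\leq\Delta_z^2g^Z(n)=g^Z(n)\,z\,(z'-z),
\]
which completes the proof of a). $\quad\Box$

\section{Ageing properties of the sojourn time}

We first treat queues with integer-valued data.

\begin{prop}\label{lattice}
Consider a stable FIFO GI/GI/1 queue in which $A$ and $B$ take values in $\mathbb{N}_0$. Let $B\in\D_j$, and assume $E[B^2]<\infty$ if $j=2$. Then $T\in\D_j$.
\end{prop}

{\bf Proof:} We begin with $W$, using ladder heights as in \cite{sz,sh}. Let $\sigma=P(W>0)$. We have $\sigma<1$ by stability, and $\sigma>0$ because $B$ is unbounded. Let $H$ be distributed as the first positive value of $(U_k)$, given that there is one. Then $W$ is distributed as the geometric sum in Proposition \ref{geom}. Decomposing according to the time of the first positive value,
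\[
\sigma P(H=n)=\sum_{i\geq0}\nu(i)P(B=n+i),\quad n\geq1,
\]
where $\nu(i)=\sum_{k\geq0}P(U_1\leq0,\dots,U_k\leq0,\ A_{k+1}-U_k=i)$. Therefore
\[
\sigma g^H(n)=\sum_{i\geq0}\nu(i)g^B(n+i),\quad n\geq0.
\]
For $j=2$ these quantities are finite, since $E[W]<\infty$. By Remark \ref{mix}, $H\in\D_j$, and by Proposition \ref{geom}, $W\in\D_j$.

We now turn to $T=B+W$. Note that $g^T\geq(1-\sigma)g^B>0$ on $\mathbb{N}_0$, and that $M(n)=\max\{q_B(n),q_W(n)\}$ is increasing. By Theorem \ref{sum} a), it suffices to show that $q_T(n)\leq M(n)$ for every $n\geq0$.

Suppose that $q_T(n)>M(n)$ for some $n$. We claim that
\begin{equation}
q_T(k)>M(n)\quad\hbox{for all }k\geq n. \label{trap}
\end{equation}
Indeed, assume this inequality for some $k\geq n$. If $q_T(k)\leq M(k)$, part a) of Theorem \ref{sum} gives $q_T(k+1)\geq q_T(k)>M(n)$. Otherwise, part b) gives $q_T(k+1)>M(k)\geq M(n)$. This proves (\ref{trap}).

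By (\ref{lindley}), $g^W(k)=E[g^T(k+A)]$ for $k\geq0$. Using (\ref{trap}),
\[
g^W(n+1)=E\big[q_T(n+A)\,g^T(n+A)\big]>M(n)\,g^W(n)\geq q_W(n)\,g^W(n),
\]
which is a contradiction. $\quad\Box$

\medskip
To pass to general distributions we use random rounding. For a nonnegative random variable $X$ and $h>0$, let $X^h=\lfloor X/h+\zeta\rfloor$, where $\zeta$ is uniform on $(0,1)$ and independent of everything else. Different variables are rounded independently. We have $|hX^h-X|\leq h$ and $E[hX^h\mid X]=X$.

\begin{lemma}\label{round}
Let $j\in\{0,1,2\}$.
\begin{description}
\item{a) } If $X\in\C_j$ and $E[X]<\infty$, then $X^h\in\D_j$.
\item{b) } Let $Z_h\in\D_j$ for $h>0$. Suppose that $hZ_h\to Z$ in probability as $h\downarrow0$, where $Z$ is finite and $P(Z>0)>0$. If $j=2$, suppose that the convergence also holds in $L^1$. Then $Z\in\C_j$.
\end{description}
\end{lemma}

{\bf Proof:} a) The function $x\mapsto(x-n)^+$ is affine between consecutive integers, so $g_2^{X^h}(n)=h^{-1}E[(X-nh)^+]$. This settles the case $j=2$. Taking differences, for $n\geq0$,
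\[
g_1^{X^h}(n)=\int_0^1G_1^X((n+s)h)\,ds,\qquad g_0^{X^h}(n)=h\int_0^1\!\!\int_0^1G_0^X((n+s+t)h)\,ds\,dt,
\]
the latter when $G_0^X$ exists. The other two cases follow by Remark \ref{mix}.

b) Define $\Phi_h(nh)=h^{j-1}g_j^{Z_h}(n)$, $n\geq0$, and extend $\log\Phi_h$ to $[0,\infty)$ by linear interpolation. Each $\Phi_h$ is decreasing and log-convex. It is bounded by $E[hZ_h]$ if $j=2$, and by $1$ if $j=1$. If $j=0$, then $\Phi_h(x)\leq1/x$, since $(n+1)g_0^{Z_h}(n)\leq1$. By Helly's theorem, along some sequence $h\downarrow0$ these functions converge pointwise on $(0,\infty)$ to a function $\Phi$. This limit is log-convex or identically zero, and in particular continuous.

If $j=1,2$ and $x>h$, then $\Phi_h(x)$ lies between $G_j^{hZ_h}(x+h)$ and $G_j^{hZ_h}(x-h)$. Thus $\Phi=G_j^Z$ at the continuity points of $G_j^Z$, and hence everywhere by right-continuity. If $j=0$ and $0<x<y$, then $P(x<hZ_h\leq y)$ is a Riemann sum which differs from $\int_x^y\Phi_h$ by $O(h)$. By dominated convergence, $\Phi$ is a density of $Z$ on $(0,\infty)$. In all cases $P(Z>0)>0$ excludes $\Phi\equiv0$. $\quad\Box$

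\medskip
The following is the main result of the paper.

\begin{theorem}\label{main}
Consider a stable FIFO GI/GI/1 queue with arbitrary interarrival distribution, service time $B$ and stationary sojourn time $T$.
\begin{description}
\item{a) } If $B$ has a log-convex density on $(0,\infty)$, so does $T$.
\item{b) } If $B$ is DFR, so is $T$.
\item{c) } If $B$ is IMRL and $E[B^2]<\infty$, then $T$ is IMRL.
\end{description}
In each case the stationary waiting time $W$ has the same property.
\end{theorem}

{\bf Proof:} Let $j=0,1,2$ in cases a), b), c), respectively. The queue with data $(A_n^h)$ and $(B_n^h)$ is stable, since rounding multiplies both means by $1/h$. Denote its waiting time by $W_h$ and its sojourn time by $T_h=W_h+B^h$. By Lemma \ref{round} a) and Proposition \ref{lattice}, $T_h\in\D_j$.

Put $W(\delta)=\sup_{k\geq0}(U_k+k\delta)$, so that
\[
W(-2h)\leq hW_h\leq W(2h).
\]
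Fix $0<\delta_0<E[A]-E[B]$. Almost surely $U_k+k\delta_0\to-\infty$. Hence, for all $|\delta|\leq\delta_0$, the supremum defining $W(\delta)$ can be restricted to one finite random set of indices. Therefore $W(\delta)\to W$ as $\delta\to0$, and $hT_h\to T$ almost surely. In case c), $hT_h\leq W(\delta_0)+B+\delta_0$ for small $h$. This bound is integrable, so the convergence also holds in $L^1$. Lemma \ref{round} b) gives $T\in\C_j$.

Finally, $G_j^W(x)=E[G_j^T(x+A)]$ by (\ref{lindley}), and so $W\in\C_j$ by Remark \ref{mix}. $\quad\Box$

\begin{rem}
The hypothesis in b) cannot be weakened. If $A$ is a constant which tends to infinity, $T$ converges in distribution to $B$. Consequently, $T$ is DFR for every stable renewal input if and only if $B$ is DFR.
\end{rem}

\begin{rem}
For Poisson input, b) and c) can be deduced from earlier results. In that case $W$ is a geometric sum of variables with the equilibrium distribution of $B$, so $B\in\C_j$ implies $W\in\C_{j-1}$ for $j=1,2$ (see \cite{sh,yu}). The level crossing identity $G_j^T=G_j^W+\lambda^{-1}G_{j-1}^W$ then gives $T\in\C_j$. Both steps use the Poisson assumption.
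\end{rem}

The same approximation gives the IMRL counterpart of Shanthikumar's closure theorem.

\begin{cor}\label{imrl}
Let $X_1,X_2,\dots$ be i.i.d.\ IMRL random variables with finite mean, and let $K$ be independent of them, with $P(K\geq k)=\sigma^k$, $k\geq0$, for some $0<\sigma<1$. Then $X_1+\dots+X_K$ and $X_1+\dots+X_{K+1}$ are IMRL.
\end{cor}

{\bf Proof:} By Lemma \ref{round} a) and Proposition \ref{geom}, $Z_h=X_1^h+\dots+X_K^h$ belongs to $\D_2$. As $hZ_h$ differs from the first sum by at most $hK$, Lemma \ref{round} b) applies. The functions $G_2$ of the two sums are proportional. $\quad\Box$

\medskip
The NWU and NWUE properties are also inherited. This is much easier, and only needs the residual life argument used for geometric sums by Brown \cite{br} and by Willmot and Cai \cite{wc}. We include it for comparison with Proposition \ref{dfra}.

\begin{prop}\label{nwu}
In a stable FIFO GI/GI/1 queue, $T$ is NWU if $B$ is NWU. If $B$ is NWUE and $E[B^2]<\infty$, then $T$ is NWUE.
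\end{prop}

{\bf Proof:} We may take
\begin{equation}
T=\sup_{k\geq1}\,(U_{k-1}+B_k)=B_1+\sup_{k\geq1}\sum_{i=1}^{k-1}(B_{i+1}-A_i). \label{supT}
\end{equation}
Fix $x\geq0$ and split the event $\{T>x\}$ according to the first $k$ with $U_{k-1}+B_k>x$. On the $k$th piece, $t=x-U_{k-1}$ is nonnegative and $T-x=(B_k-t)+W'$, where $W'=_{ST}W$ depends only on $A_k,B_{k+1},A_{k+1},\dots$. So the law of $T-x$ given $T>x$ is a mixture, over $t\geq0$, of the laws of $B-t+W$ given $B>t$. If $B$ is NWU, each of these is stochastically larger than $B+W$. If $B$ is NWUE, each has mean at least $E[B+W]$. $\quad\Box$

\section{Applications to the number of customers}

Let $L$, $L^*=(L-1)^+$ and $V$ be the number of customers in the system, the number waiting and the workload, at a fixed instant in the time-stationary queue. Let $L^a$ be the number of customers found in the system by an arrival in the steady state. Put $S_n=A_1+\dots+A_n$, $S_0=0$, and let $A_e$ be an independent variable with the equilibrium density $\lambda\Fb_A$.

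By the distributional Little's law (see \cite{hn} and \cite[Ch.\ X]{as}), $L$ is distributed as the stationary arrival process stopped at an independent copy of $T$. Similarly, $L^a$ corresponds to the ordinary arrival process. More precisely,
\begin{equation}
P(L>n)=E[\Fb_T(A_e+S_n)],\qquad P(L^a>n)=E[\Fb_T(S_{n+1})],\qquad n\geq0. \label{little}
\end{equation}
We also have $P(L\geq1)=\rho$ and $V=_{ST}(T-A_e)^+$, with $A_e$ independent of $T$.

The next lemma is the renewal case of the preservation result of Bad\'{\i}a and Sang\"uesa \cite{bs08,bs12}. We recall their argument.

\begin{lemma}\label{stop}
If $\varphi$ is bounded and log-convex on $[0,\infty)$, the sequence $(E[\varphi(S_n)])_{n\geq0}$ is log-convex.
\end{lemma}

{\bf Proof:} We have $\varphi(s+x)\varphi(s+y)\leq\varphi(s)\varphi(s+x+y)$ for $s,x,y\geq0$. Integrating in $x$ and $y$ with respect to the law of $A$,
\[
E[\varphi(s+S_1)]\leq\varphi(s)^{1/2}\big(E[\varphi(s+S_2)]\big)^{1/2}.
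\]
Now integrate in $s$ with respect to the law of $S_n$ and use the Cauchy--Schwarz inequality. $\quad\Box$

\begin{cor}\label{number}
Consider a stable FIFO GI/GI/1 queue with $B\in\C_j$, and with $E[B^2]<\infty$ if $j=2$. Then $V\in\C_j$ and $L\in\D_j$.
\end{cor}

{\bf Proof:} By Theorem \ref{main}, $T\in\C_j$. The first assertion follows from $G_j^V(x)=E[G_j^T(x+A_e)]$. Next, (\ref{little}) gives $g_j^L(n)=E[\varphi_j(S_n)]$ for $n\geq0$, where
\begin{align*}
\varphi_0(x)&=E\Big[\int_0^AG_0^T(x+A_e+s)\,ds\Big],\\
\varphi_1(x)&=E[\Fb_T(x+A_e)],\\
\varphi_2(x)&=\sum_{k\geq0}E[\Fb_T(x+A_e+S_k)]=\lambda E[(T-x)^+].
\end{align*}
The last equality holds because the points $A_e+S_k$ form a stationary renewal process of intensity $\lambda$. The function $\varphi_j$ is bounded and, by Remark \ref{mix}, log-convex on $[0,\infty)$. So Lemma \ref{stop} applies. $\quad\Box$

\medskip
We can now settle the question raised by \cite[Remark 4.2]{bs12}.

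\begin{cor}\label{queue}
Consider a stable FIFO GI/GI/1 queue with DFR service times.
\begin{description}
\item{a) } $L^*$ and $L^a$ are d-DFR.
\item{b) } $L$ is d-DFR if and only if $P(L\geq2)\geq\rho^2$.
\item{c) } If the interarrival times are HNWUE, in particular if they are NWUE, then $L$ is d-DFR.
\end{description}
\end{cor}

{\bf Proof:} The sequences $(P(L>n))_{n\geq0}$ and $(E[\Fb_T(S_n)])_{n\geq0}$ are log-convex, by Corollary \ref{number}, Theorem \ref{main} and Lemma \ref{stop}. They remain so if their first terms are raised to $1$. The resulting sequences are $(P(L^*\geq n))_{n\geq0}$ and $(P(L^a\geq n))_{n\geq0}$, which proves a). Since $L\in\D_1$, it satisfies (\ref{ddfr}) for $n\geq1$, and the inequality for $n=0$ is the one in b).

For c), let $A'$ be exponential with mean $E[A]$. The HNWUE property says that $A$ is larger than $A'$ in the convex order, and also that $A_e$ is stochastically larger than $A'$. As $T$ is DFR, $\Fb_T$ is convex and decreasing on $[0,\infty)$. Therefore
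\[
E[\Fb_T(A)]\geq E[\Fb_T(A')]\geq E[\Fb_T(A_e)]=\rho.
\]
Since $T$ is NWU, we conclude that
\[
P(L\geq2)=E[\Fb_T(A_e+A)]\geq E[\Fb_T(A_e)]\,E[\Fb_T(A)]\geq\rho^2.\quad\Box
\]

\begin{rem}
Some condition on the arrivals is needed in c). With constant interarrival times and exponential service times, $P(L\geq2)=\rho\sigma$, where $\sigma\in(0,1)$ solves $\sigma=e^{-(1-\sigma)/\rho}$. As $e^{-(1-\rho)/\rho}<\rho$, we have $\sigma<\rho$, and $L$ is not d-DFR.
\end{rem}

\begin{rem}
These results turn tail asymptotics into bounds which hold at every level. Let $B$ be DFR, and suppose that $e^{\gamma x}P(T>x)$ has a finite limit $C$ for some $\gamma>0$. This function is convex and bounded, hence decreasing, so
\[
Ce^{-\gamma x}\leq P(T>x)\leq e^{-\gamma x},\quad x\geq0.
\]
In the same way, if $s^{-n}P(L>n)$ has a finite limit $C'$ for some $0<s<1$, then $C's^n\leq P(L>n)\leq\rho s^n$ for all $n\geq0$.
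\end{rem}

\section{Examples in which preservation fails}

The DFRA class lies between the DFR and NWU classes, both of which are inherited by the sojourn time. It is not inherited itself.

\begin{prop}\label{dfra}
There is a stable FIFO GI/GI/1 queue in which $B$ is DFRA and $T$ is not.
\end{prop}

{\bf Proof:} Let $\Fb_B(x)=e^{-\max\{x,1\}}$, $x\geq0$, which is DFRA. Thus, with probability $p=e^{-1}$, $B$ is $1$ plus a standard exponential variable, and otherwise $B=0$. Let $A$ equal $0$ or $m$, with probability $1/2$ each. By (\ref{supT}), as $m\to\infty$, $T$ converges in distribution to $Z=B_1+\dots+B_K$, where $K$ is independent of $(B_n)$ and $P(K=k)=2^{-k}$, $k\geq1$.

The sum $Z$ has a nonzero term with probability $s=2p/(1+p)$. Given this, it has a second one with probability $s/2$, and in that case $Z>2$. Hence
\[
\Fb_Z(1+y)=s\,\frac{p+e^{-y}}{1+p},\quad0\leq y\leq1.
\]
This function is strictly log-convex in $y$, and equals $s$ at $y=0$ and $s^2$ at $y=1$. So $\Fb_Z(3/2)<\Fb_Z(1)^{3/2}$. Since $Z$ has no positive atoms, $T$ satisfies the same inequality for large $m$. $\quad\Box$

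\medskip
Our second example shows that the assumption of a single server cannot be dropped from Theorem \ref{main} b), even for the waiting time.

\begin{prop}\label{multi}
For every $c\geq2$ there is a stable FIFO GI/GI/$c$ queue with DFR service times whose stationary waiting time is not DFR.
\end{prop}

{\bf Proof:} Let the service times have failure rate $5/4$ on $[0,1)$ and $1$ on $[1,\infty)$. Let $A$ take the values $0$, $\ell$ and $m$ with probabilities $1/4$, $3\varepsilon/4$ and $3(1-\varepsilon)/4$, where $2\leq\ell<m$ and $0<\varepsilon<1$ will be chosen below. Customers thus arrive in geometric batches, separated by gaps of length $\ell$ or $m$. The mean work in a batch is at most $4/3$, so the queue is stable even with one server.

Put $\gamma=15/16$ and
\[
\Lambda(G)=G(0)-2e^{c\gamma/2}G(1/2)+e^{c\gamma}G(1).
\]
If $G$ is log-convex on $[0,1]$, then $\Lambda(G)\geq0$. We will make $\Lambda(\Fb_W)$ negative, where $W$ now denotes the waiting time with $c$ servers.

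A customer in the steady state is preceded by $J$ members of the same batch, where $P(J\geq k)=4^{-k}$. The variable $J$ is independent of the state $\Xi$ found by the batch, which consists of the number of customers present and their attained service times. Suppose that the batch finds $k<c$ customers. Let $N_i(x)$ be the number of services that server $i$ would complete in the next $x$ time units with an unlimited supply of customers. Our customer waits longer than $x$ exactly when $J\geq c-k+\sum_iN_i(x)$. Hence
\begin{equation}
G_\Xi(x):=P(W>x\mid\Xi)=4^{k-c}\prod_{i=1}^cE\big[4^{-N_i(x)}\mid\Xi\big]. \label{prod}
\end{equation}
Let $0\leq x\leq1$. For an initially idle server, $N_i(x)$ is Poisson with mean $5x/4$, and its factor in (\ref{prod}) is $e^{-\gamma x}$. For a server whose customer has attained service at least $1$, the factor is
\[
e^{-x}+\frac14\int_0^xe^{-y}e^{-\gamma(x-y)}\,dy=e^{-\gamma x}\big(4-3e^{-x/16}\big).
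\]
Let $\mathcal{E}_1$ be the set of states with exactly one customer, whose attained service is at least $1$. Let $\mathcal{E}_2$ consist of all the other nonempty states. If $\Xi$ is empty, then $\Lambda(G_\Xi)=0$. If $\Xi\in\mathcal{E}_1$, then $\Lambda(G_\Xi)=-\delta$ for some $\delta>0$ depending only on $c$, because $4-3e^{-x/16}$ is strictly concave. In all cases $\Lambda(G_\Xi)\leq C:=1+e^{c\gamma}$. Therefore
\begin{equation}
\Lambda(\Fb_W)\leq-\delta P(\Xi\in\mathcal{E}_1)+CP(\Xi\in\mathcal{E}_2). \label{lam}
\end{equation}

Let $\Xi_\ell$ be the state at time $\ell$ when a single batch enters an empty system at time $0$, and let $\tau$ be the time at which its last member starts service. The number of members preceding the last one is distributed as $J$. All service times and residual service times are stochastically smaller than a standard exponential variable. Thus (\ref{prod}) gives $P(\tau>t)\leq e^{-3ct/4}\leq e^{-3t/2}$, and so $E[e^{5\tau/4}]<\infty$. If $\Xi_\ell\in\mathcal{E}_2$, then either $\tau>\ell-1$, or $\tau\leq\ell-1$ and two of the services in progress at time $\tau$ last until time $\ell$. It follows that
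\[
P(\Xi_\ell\in\mathcal{E}_2)\leq P(\tau>\ell-1)+c^2E\big[e^{-2(\ell-\tau)}1_{\{\tau\leq\ell\}}\big]=O(e^{-5\ell/4}).
\]
On the other hand, $P(\Xi_\ell\in\mathcal{E}_1\cup\mathcal{E}_2)\geq P(B>\ell)=e^{-\ell-1/4}$. We can therefore fix $\ell$ so that
\[
\kappa:=\delta P(\Xi_\ell\in\mathcal{E}_1)-CP(\Xi_\ell\in\mathcal{E}_2)>0.
\]

Let $\pi_m$ be the probability that a batch finds the system nonempty, given that the preceding gap has length $m$. The total work in the system decreases at rate at least $1$ while it is positive. So the work just after a batch is stochastically bounded by the corresponding work in the stable single-server queue in which all gaps have length $\ell$. Hence $\pi_m\to0$ as $m\to\infty$.

A batch finds the system nonempty with probability at most $\varepsilon+\pi_m$. Conditioning on the preceding gap and on the state found by the preceding batch, we get
\[
|P(\Xi\in\mathcal{E}_i)-\varepsilon P(\Xi_\ell\in\mathcal{E}_i)|\leq\pi_m+\varepsilon(\varepsilon+\pi_m),\quad i=1,2.
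\]
Together with (\ref{lam}), this gives
\[
\Lambda(\Fb_W)\leq-\kappa\varepsilon+(\delta+C)(\varepsilon^2+2\pi_m).
\]
The right-hand side is negative if we first take $\varepsilon$ small and then $m$ large. $\quad\Box$

\begin{thebibliography}{99}

\bibitem{as} {\sc Asmussen, S.} (2003). {\it Applied Probability and Queues}. 2nd edition, Springer, New York.

\bibitem{bs08} {\sc Bad\'{\i}a, F.G. \& Sang\"uesa, C.} (2008). Preservation of reliability classes under mixtures of renewal processes. {\it Probab. Engrg. Inform. Sci.} {\bf 22}, 1--17.

\bibitem{bs12} {\sc Bad\'{\i}a, F.G. \& Sang\"uesa, C.} (2012). The DFR property for counting processes stopped at an independent random time. arXiv:1201.2545.

\bibitem{bs17} {\sc Bad\'{\i}a, F.G. \& Sang\"uesa, C.} (2017). Log-convexity of counting processes evaluated at a random end of observation time with applications to queueing models. {\it Methodol. Comput. Appl. Probab.} {\bf 19}, 647--664.

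\bibitem{br} {\sc Brown, M.} (1990). Error bounds for exponential approximations of geometric convolutions. {\it Ann. Probab.} {\bf 18}, 1388--1402.

\bibitem{be} {\sc de Bruijn, N.G. \& Erd\H{o}s, P.} (1953). On a recursion formula and on some Tauberian theorems. {\it J. Res. Nat. Bur. Standards} {\bf 50}, 161--164.

\bibitem{hn} {\sc Haji, R. \& Newell, G.F.} (1971). A relation between stationary queue and waiting time distributions. {\it J. Appl. Probab.} {\bf 8}, 617--620.

\bibitem{hf} {\sc Hansen, B.G. \& Frenk, J.B.G.} (1991). Some monotonicity properties of the delayed renewal function. {\it J. Appl. Probab.} {\bf 28}, 811--821.

\bibitem{mo} {\sc Marshall, A.W. \& Olkin, I.} (2007). {\it Life Distributions}. Springer, New York.

\bibitem{sh} {\sc Shanthikumar, J.G.} (1988). DFR property of first-passage times and its preservation under geometric compounding. {\it Ann. Probab.} {\bf 16}, 397--406.

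\bibitem{sz} {\sc Szekli, R.} (1986). On the concavity of the waiting-time distribution in some GI/G/1 queues. {\it J. Appl. Probab.} {\bf 23}, 555--561.

\bibitem{wc} {\sc Willmot, G.E. \& Cai, J.} (2004). On applications of residual lifetimes of compound geometric convolutions. {\it J. Appl. Probab.} {\bf 41}, 802--815.

\bibitem{yu} {\sc Yu, Y.} (2011). Concave renewal functions do not imply DFR interrenewal times. {\it J. Appl. Probab.} {\bf 48}, 583--588. arXiv:1009.2463.

\end{thebibliography}

\end{document}
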